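# Distributed Online Learning with Multiple Kernels: A Short Regret Analysis and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networked devices often have to learn a common function from private data streams. For their algorithm DOMKL, Chae and Hong stated that every learner has $O(\sqrt T)$ regret in both learning accuracy and consensus violation. We give a short analysis based on one observation: a weighted average of the iterates takes gradient steps, and all other modes are damped oscillators. This proves the consensus claim in full, with a sharper bound. The accuracy claim cannot be proved as stated, because it is false. On a two-learner example, no algorithm has both regrets sublinear. We prove the per-learner accuracy bound in expectation when the learners' samples in each round have a common distribution. For arbitrary data, we prove a network-wide bound for a single kernel or a complete graph, and show that it can fail otherwise.

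## I. Introduction

Sensors that cannot share their measurements can still learn together by exchanging model parameters. Random features [3] make this practical for kernel methods, since each kernel function becomes a vector of fixed length. Chae and Hong [1] train these vectors by the online alternating direction method of multipliers (ADMM). Their single-kernel algorithm is called DOKL. Its extension, DOMKL, combines several kernels by Hedge [4]. Their main results [1, Theorems 1 and 2] assert $O(\sqrt T)$ accuracy and consensus regrets at each learner. A later version [2] keeps these algorithms and per-learner regrets.

The proof in [1] adapts the analysis of Wang and Banerjee [5]. It uses auxiliary edge variables, a four-point identity, a residual comparison lemma and three telescoping potentials. For related single-kernel algorithms, regret summed over the network is bounded in [6], [7]. Other distributed variants of online ADMM are analyzed in [8], [9].

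Our argument combines known ideas. Splitting the iterates into an average and a disagreement is standard in distributed online learning [10]. The Laplacian form of decentralized ADMM appears in [11], and its complex spectrum for averaging problems is studied in [12]. We also use the usual calculations for online gradient descent [13] and Hedge [4], and a martingale comparison of the kind used in online-to-batch conversion [14]. Everything we need is proved below.

**Contributions:**

- We reduce the ADMM analysis to the recursion $(1-\iota\omega)\zeta_{t+1}=\zeta_t+e_t$. None of the ADMM inequalities listed above is needed.
- We prove both consensus claims of [1] under the original assumptions. For DOKL, the bound improves from $O(\sqrt T)$ to $O(1)$.
- We disprove both accuracy claims of [1]. For DOMKL, summing over the learners does not repair the claim.
- We prove corrected $O(\sqrt T)$ accuracy bounds. The per-learner versions use a hypothesis on the data that [1] does not make.

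Sections II and III recall the model and the algorithms. Section IV proves the upper bounds, Section V gives the counterexamples, and Section VI concludes.

*Notations:* We write $\iota=\sqrt{-1}$ and $[r]_+=\max(r,0)$. Norms are Euclidean. Constants in $O(\cdot)$ depend only on the graph, the number of kernels and the constants in the assumptions.

## II. Preliminaries

The learners are the vertices of a connected graph $(\mathcal V,\mathcal E)$ with $|\mathcal V|=J$. A disconnected graph is treated one component at a time. Let $\mathcal N_j$ be the set of neighbors of $j$, and put $m_j=1+|\mathcal N_j|$ and $m=\sum_jm_j$.

At time $t\le T$, learner $j$ receives a sample $\xi_{j,t}=(x_{j,t},y_{j,t})$. Each kernel $p\in\{1,\dots,P\}$ has frequencies $v_{p,1},\dots,v_{p,D}$, shared by all learners, and a feature map
$$z_p(x)=D^{-1/2}\big(\sin v_{p,1}^{\mathsf T}x,\dots,\sin v_{p,D}^{\mathsf T}x,\ \cos v_{p,1}^{\mathsf T}x,\dots,\cos v_{p,D}^{\mathsf T}x\big)^{\mathsf T}.$$
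Thus $\|z_p(x)\|=1$. Given a loss $\mathcal L$, define
$$\ell^p_{j,t}(\theta)=\mathcal L\big(\theta^{\mathsf T}z_p(x_{j,t}),y_{j,t}\big).$$
We omit $p$ when one kernel is fixed.

## III. Methods

We recall the algorithms of [1], with the parameters $\rho=\eta=\eta_g=\sqrt T$ prescribed there.

### A. DOKL (Single Kernel)

Learner $j$ predicts with $f_{j,t}(x)=\theta_{j,t}^{\mathsf T}z(x)$. Starting from $\theta_{j,1}=\lambda_{j,1}=0$, it computes
$$\theta_{j,t+1}=\arg\min_\theta\ \ell_{j,t}(\theta)+\lambda_{j,t}^{\mathsf T}\theta+\frac\rho2\sum_{i\in\mathcal N_j}\Big\|\theta-\frac{\theta_{j,t}+\theta_{i,t}}2\Big\|^2+\frac\eta2\|\theta-\theta_{j,t}\|^2,\tag{1}$$
$$\lambda_{j,t+1}=\lambda_{j,t}+\frac\rho2\sum_{i\in\mathcal N_j}(\theta_{j,t+1}-\theta_{i,t+1}).\tag{2}$$

For convex differentiable losses, set
$$g_{j,t}=\nabla\ell_{j,t}(\theta_{j,t+1}),\qquad g_t=\sum_jg_{j,t},\qquad \bar\theta_t=\frac1m\sum_jm_j\theta_{j,t}.$$
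The next lemma replaces the ADMM analysis.

**Lemma 1.** *Suppose that $\|g_{j,t}\|^2\le G$ for all $j$ and $t\le T$. Then*
$$\bar\theta_{t+1}=\bar\theta_t-\frac{g_t}{m\sqrt T},\tag{3}$$
*and, for all $j$ and $t\le T+1$,*
$$\|\theta_{j,t}-\bar\theta_t\|\le\delta:=c_0\sqrt{G/T},\tag{4}$$
*where $c_0$ depends only on the graph.*

*Proof:* See Appendix A.

### B. DOMKL (Multiple Kernels)

Each learner runs (1)–(2) for every kernel and predicts with
$$f_{j,t}(x)=\sum_pq^p_{j,t}\,(\theta^p_{j,t})^{\mathsf T}z_p(x).$$
The probability vector $q_{j,t}$ is determined by the losses in the closed neighborhood of $j$:
$$q^p_{j,t}\propto\exp\Big(-\frac1{\sqrt T}\sum_{\tau<t}c^p_{j,\tau}\Big),\qquad c^p_{j,t}=\sum_{i\in\mathcal N_j\cup\{j\}}\ell^p_{i,t}(\theta^p_{i,t}).\tag{5}$$

## IV. Theoretical Analysis

Let $\theta_p^\star$ minimize $\sum_{j,t}\ell^p_{j,t}$. This is the optimum under the consensus constraint. The regrets of [1] are
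$$\mathrm{regret}^j_{\rm a}=\sum_t\mathcal L\big(f_{j,t}(x_{j,t}),y_{j,t}\big)-\min_p\sum_t\ell^p_{j,t}(\theta^\star_p),$$
$$\mathrm{regret}^j_{\rm d}=\sum_t\Big|\sum_{i\in\mathcal N_j}\big(f_{j,t}(x_{j,t})-f_{i,t}(x_{j,t})\big)\Big|^2.$$
We also consider
$$\mathrm{regret}_{\rm net}=\sum_{j,t}\mathcal L\big(f_{j,t}(x_{j,t}),y_{j,t}\big)-\min_p\sum_{j,t}\ell^p_{j,t}(\theta^\star_p).$$

With $\Theta=\{\theta:\|\theta\|^2\le C\}$, the assumptions of [1] are as follows.

- **(a1)** Each $\ell^p_{j,t}$ is convex and differentiable. On $\Theta$, it takes values in $[0,L_u]$ and satisfies $\|\nabla\ell^p_{j,t}\|^2\le G$.
- **(a2)** The iterates and the comparators lie in $\Theta$.
- **(a3)** $\ell^p_{j,t}(\theta^p_{j,t})-\ell^p_{j,t}(\theta_p^\star)\ge-B$.
- **(a4)** $\sum_t\epsilon_t^2=O(\sqrt T)$, where $\epsilon_t=\max_{p,\{i,j\}\in\mathcal E}|q^p_{j,t}-q^p_{i,t}|$.

The bound on the comparators is used implicitly in [1]. Assumption (a3) follows from (a1) and (a2), and we do not use it.

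**Remark 1.** The set on which the bounds in (a1) hold is not specified in [1]. If it were all of $\mathbb R^{2D}$, every loss would be bounded and convex, hence constant. The iterates would then stay at zero and both regrets would vanish. We therefore impose the bounds on $\Theta$, which admits the quadratic loss used in [1].

Section V shows that (a1)–(a4) do not give sublinear $\mathrm{regret}^j_{\rm a}$. For that regret only, we add a hypothesis. Let $\mathcal F_t$ be generated by the feature maps and all samples up to time $t$.

- **(h)** Given $\mathcal F_{t-1}$, the samples $\xi_{1,t},\dots,\xi_{J,t}$ have the same distribution.

No independence is required, and the distribution may depend arbitrarily on the past. Examples include i.i.d. data and a fixed dataset shuffled uniformly and dealt to the learners. Under (h), the other assumptions are understood almost surely.

**Theorem 1.** *Under (a1) and (a2), DOKL satisfies the following for every $j$.*

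*(a) For arbitrary data, $\mathrm{regret}_{\rm net}\le O(\sqrt T)$ and*
$$\sum_{i,t}\big[\ell_{i,t}(\theta_{j,t})-\ell_{i,t}(u)\big]\le O(\sqrt T)\quad\text{for all }u\in\Theta.\tag{6}$$
*Under (h), also $\mathbb E[\mathrm{regret}^j_{\rm a}]_+\le O(\sqrt T)$.*

*(b) For arbitrary data, $\mathrm{regret}^j_{\rm d}\le O(1)$.*

**Theorem 2.** *Under (a1) and (a2), DOMKL satisfies the following for every $j$.*

*(a) For arbitrary data on a complete graph, $\mathrm{regret}_{\rm net}\le O(\sqrt T)$. Under (h), on any graph, $\mathbb E[\mathrm{regret}^j_{\rm a}]_+\le O(\sqrt T)$.*

*(b) For arbitrary data, $\mathrm{regret}^j_{\rm d}\le O(1+\sum_t\epsilon_t^2)$. Under (a4), this is $O(\sqrt T)$.*

The proofs allow any comparators chosen from $\Theta$ in hindsight, including learner $j$'s own optimum over $\Theta$.

### A. Proof of Theorem 1

We first record the comparison used with (h).

**Lemma 2.** *Let $U$ be a compact set of vectors of norm at most $R$, and let $w_t\in U$ be $\mathcal F_{t-1}$-measurable. Let $a_t,\tilde a_t$ be $\mathcal F_t$-measurable vectors of norm at most $A$, with the same mean given $\mathcal F_{t-1}$. Suppose that $\sum_t\langle a_t,w_t-u\rangle\le r$ for all $u\in U$, where $r\ge0$ is a constant. Then*
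$$\mathbb E\Big[\max_{u\in U}\sum_t\langle\tilde a_t,w_t-u\rangle\Big]_+\le r+4AR\sqrt T.$$

*Proof:* See Appendix B.

*(a) Learning accuracy:* By Lemma 1, the points $\theta_{j,t}$, $\bar\theta_t$ and $\theta_{i,t+1}$ are within $O(1/\sqrt T)$ of one another. The losses are convex and $\sqrt G$-Lipschitz on $\Theta$. Hence, for all $i,j$ and $u\in\Theta$,
$$\begin{aligned}\ell_{i,t}(\theta_{j,t})-\ell_{i,t}(u)&\le\sqrt G\,\|\theta_{j,t}-\theta_{i,t+1}\|+\langle g_{i,t},\theta_{i,t+1}-u\rangle\\&\le\langle g_{i,t},\bar\theta_t-u\rangle+O(1/\sqrt T).\end{aligned}\tag{7}$$
Expanding a square in (3) gives
$$\langle g_t,\bar\theta_t-u\rangle=\frac{m\sqrt T}2\big(\|\bar\theta_t-u\|^2-\|\bar\theta_{t+1}-u\|^2\big)+\frac{\|g_t\|^2}{2m\sqrt T}.$$
Since $\bar\theta_1=0$, it follows that
$$\sum_t\langle g_t,\bar\theta_t-u\rangle\le\Big(\frac{mC}2+\frac{J^2G}{2m}\Big)\sqrt T.\tag{8}$$
Summing (7) over $i,t$ and using (8) proves (6). Taking $j=i$ before summing proves the bound on $\mathrm{regret}_{\rm net}$.

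Now assume (h) and fix $j$. By (1), $g_{i,t}$ is a function of the past and of $\xi_{i,t}$. Let $\tilde g_{i,t}$ be the same function evaluated at $\xi_{j,t}$. The pairs (past, $\xi_{i,t}$) and (past, $\xi_{j,t}$) have the same law, so $\tilde g_{i,t}$ has the same conditional mean and norm bound as $g_{i,t}$.

The two ends of (7) also depend only on the past and $\xi_{i,t}$, and its error term is deterministic. The same substitution therefore gives, almost surely and for all $u\in\Theta$,
$$\ell_{j,t}(\theta_{j,t})-\ell_{j,t}(u)\le\langle\tilde g_{i,t},\bar\theta_t-u\rangle+O(1/\sqrt T).$$
Sum over $i,t$. By (8), Lemma 2 applies with $U=\Theta$, $w_t=\bar\theta_t$, $a_t=g_t$ and $\tilde a_t=\sum_i\tilde g_{i,t}$. It yields
$$\mathbb E\Big[\max_{u\in\Theta}\sum_t\big(\ell_{j,t}(\theta_{j,t})-\ell_{j,t}(u)\big)\Big]_+\le O(\sqrt T).\tag{9}$$

*(b) Consensus violation:* By (4), $|f_{j,t}(x)-f_{i,t}(x)|\le2\delta$ for every $x$. Thus
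$$\mathrm{regret}^j_{\rm d}\le4|\mathcal N_j|^2T\delta^2=4|\mathcal N_j|^2c_0^2G.\qquad\blacksquare$$

### B. Proof of Theorem 2

*(a) Learning accuracy:* We use the standard Hedge estimate.

**Lemma 3.** *For every $j$ and every probability vector $u\in\mathbb R^P$,*
$$\sum_t\langle c_{j,t},q_{j,t}-u\rangle\le\big(\log P+J^2L_u^2/2\big)\sqrt T.$$

*Proof:* See Appendix C.

Since the feature vectors are nonzero, (a1) makes $\mathcal L(\cdot,y_{j,t})$ convex. Therefore
$$\mathcal L\big(f_{j,t}(x_{j,t}),y_{j,t}\big)\le\sum_pq^p_{j,t}\,\ell^p_{j,t}(\theta^p_{j,t}).\tag{10}$$
On a complete graph, $c_{j,t}=c_t$ and $q_{j,t}=q_t$ do not depend on $j$. By (10) and Lemma 3, the total loss is at most $\min_p\sum_tc_t^p+O(\sqrt T)$. The network bound of Theorem 1(a), applied to each kernel, proves the first claim.

Now assume (h), fix $j$, and define vectors in $\mathbb R^P$ by
$$a_t^p=\sum_{i\in\mathcal N_j\cup\{j\}}\ell^p_{i,t}(\theta^p_{j,t}),\qquad\tilde a_t^p=m_j\,\ell^p_{j,t}(\theta^p_{j,t}).$$
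They have the same conditional mean, because $\theta^p_{j,t}$ is determined by the past. By (4), $|a_t^p-c^p_{j,t}|\le2J\sqrt G\,\delta$. Hence the $O(\sqrt T)$ bound of Lemma 3 also holds with $a_t$ in place of $c_{j,t}$.

Lemma 2 on the probability simplex, with $w_t=q_{j,t}$, and (10) give
$$\mathbb E\Big[\sum_t\mathcal L\big(f_{j,t}(x_{j,t}),y_{j,t}\big)-\min_p\sum_t\ell^p_{j,t}(\theta^p_{j,t})\Big]_+\le O(\sqrt T).$$
Adding (9) for each of the $P$ kernels proves the second claim.

*(b) Consensus violation:* For neighbors $i,j$ and every $x$,
$$|f_{j,t}(x)-f_{i,t}(x)|\le\sum_pq^p_{j,t}\|\theta^p_{j,t}-\theta^p_{i,t}\|+\sum_p|q^p_{j,t}-q^p_{i,t}|\,\|\theta^p_{i,t}\|\le2\delta+P\sqrt C\,\epsilon_t.$$
Consequently,
$$\mathrm{regret}^j_{\rm d}\le|\mathcal N_j|^2\Big(8c_0^2G+2P^2C\sum_t\epsilon_t^2\Big).\qquad\blacksquare$$

## V. Counterexamples

Both examples use $\mathcal L(a,y)=(a-y)^2$. The next lemma bounds their iterates, and their comparators will be explicit and bounded. Thus (a1)–(a3) hold with constants independent of $T$.

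**Lemma 4.** *Fix a kernel and an orthonormal basis $(\mathbf e_k)$. Suppose that $|y_{j,t}|\le2$ and that each $z(x_{j,t})$ is one of the vectors $\pm\mathbf e_k$. For all sufficiently large $T$, every coordinate of every iterate lies in $[-3,3]$.*

*Proof:* See Appendix D.

### A. Per-Learner Regret

**Proposition 1.** *Take two adjacent learners and an even $T$. For every deterministic online algorithm, there are data and a learner $j$ such that*
$$\mathrm{regret}^j_{\rm a}+\mathrm{regret}^j_{\rm d}\ge3T/20.$$
*For DOKL and DOMKL with large $T$, these data satisfy (a1)–(a4), and $\mathrm{regret}^j_{\rm a}\ge3T/20-O(1)$.*

*Proof:* Let every input be $0$, so that all feature vectors equal one unit vector. For $t\le T/2$, give the learners the labels $1$ and $-1$. Afterwards give both the label $b\in\{1,-1\}$.

The two predictions $a_t,a'_t$ in the first half do not depend on $b$. Applying Cauchy–Schwarz to $(1-a_t)+(a_t-a'_t)+(a'_t+1)=2$ gives
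$$\big[(a_t-1)^2+(a_t-a'_t)^2\big]+\big[(a'_t+1)^2+(a_t-a'_t)^2\big]\ge\frac4{1+\frac12+1}=\frac85.$$
So some learner $j$ accumulates loss plus consensus violation of at least $2T/5$ in the first half. Let $b$ be its label.

The network optimum predicts the mean label $b/2$, and therefore loses $T/4$ on the data of $j$. This gives $2T/5-T/4=3T/20$.

For DOKL and DOMKL, Lemma 4 applies. The graph is complete, so $\epsilon_t=0$. Theorems 1(b) and 2(b) then give $\mathrm{regret}^j_{\rm d}=O(1)$. $\blacksquare$

Taking expectations extends the lower bound to randomized algorithms. Using learner $j$'s own optimum as the comparator only increases its regret.

**Remark 2.** Appendix B of [1] invokes [5] for the inequality $\langle\hat\lambda_{j,t+1},\theta^\star-\hat\gamma_{j,t+1}\rangle\le0$ at a single learner. The inequality in [5] concerns the entire multiplier vector, and so controls only a sum over the network. Appendix C of [1] also assumes that a Hedge mixture never beats the best fixed kernel on a neighbor's data, which need not hold.

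### B. Network Regret with Multiple Kernels

**Proposition 2.** *There is an instance with eight learners and two kernels that satisfies (a1)–(a4), and on which DOMKL has $\mathrm{regret}_{\rm net}\ge2T-O(T^{3/4})$.*

*Proof:* Take two adjacent hubs, each with three leaves. Put $\sigma_j=1$ on one hub and its leaves, and $\sigma_j=-1$ on the others.

Let $D=1$ and $x\in\mathbb R^2$. Let the two frequencies be linearly independent, as holds almost surely for Gaussian kernels. Then $(z_1(x),z_2(x))$ can be any pair of unit vectors. In every round, give learner $j$ a sample with
$$(z_1,z_2,y)=\begin{cases}(\mathbf e_1,\ \sigma_j\mathbf e_1,\ \sqrt2)&\text{at a hub},\\(\sigma_j\mathbf e_2,\ \mathbf e_2,\ 1)&\text{at a leaf}.\end{cases}$$
Lemma 4 applies. At $\theta=(\alpha,\beta)$, the network losses per round for the two kernels are
$$2(\alpha-\sqrt2)^2+6\beta^2+6\qquad\text{and}\qquad2\alpha^2+6(\beta-1)^2+4.$$
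Thus $\theta_1^\star=(\sqrt2,0)$ and $\theta_2^\star=(0,1)$. Put $r_t=\max_{j,p}\|\theta^p_{j,t}-\theta^\star_p\|$. By (6), $\sum_tr_t^2=O(\sqrt T)$, and hence $\sum_tr_t=O(T^{3/4})$.

At these optima, the losses per round are:

| Set of learners | Kernel 1 | Kernel 2 |
|---|---|---|
| Closed neighborhood of a hub | 3 | 4 |
| Closed neighborhood of a leaf | 1 | 2 |
| Whole network | 6 | 4 |

Every neighborhood therefore favors the kernel that is worse for the network. Precisely,
$$c^{(2)}_{j,t}-c^{(1)}_{j,t}\ge1-O(r_t)\ge\tfrac12-O(r_t^2).$$
By (5), $q^{(2)}_{j,t}=O(e^{-t/(2\sqrt T)})$ for every $j$. The same bound holds for $\epsilon_t$, which proves (a4).

Each prediction is within $O(r_t+q^{(2)}_{j,t})$ of the one made by $\theta^\star_1$. The total loss is therefore at least $6T-O(T^{3/4})$, whereas $\theta_2^\star$ loses $4T$. $\blacksquare$

## VI. Concluding Remarks

One linear recursion shows that the DOKL iterates stay within $O(1/\sqrt T)$ of a common gradient sequence. The consensus claims of [1] and the corrected accuracy bounds follow from this fact, with constants that depend on the spectrum of the graph.

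Proposition 1 shows that per-learner accuracy together with consensus requires some restriction on the data. We do not claim that (h) is the weakest one. Proposition 2 shows that a worst-case network guarantee on general graphs requires a change to DOMKL, for instance to the weights (5).

## Appendix A: Proof of Lemma 1

Let $K$ be half the graph Laplacian, and let $H=\operatorname{diag}(m_j)-K$. Then
$$v^{\mathsf T}Kv=\frac12\sum_{\{i,j\}\in\mathcal E}(v_i-v_j)^2,\qquad v^{\mathsf T}Hv=\|v\|^2+\frac12\sum_{\{i,j\}\in\mathcal E}(v_i+v_j)^2.$$
Let $X_t$ and $\Gamma_t$ have rows $\theta_{j,t}^{\mathsf T}$ and $g_{j,t}^{\mathsf T}$, and put $S_t=X_1+\dots+X_t$. By (2), the multipliers are the rows of $\sqrt T\,KS_t$. The optimality condition of (1) is therefore
$$(H+K)(X_{t+1}-X_t)+KX_t+KS_t=-\Gamma_t/\sqrt T,$$
that is,
$$H(X_{t+1}-X_t)+KS_{t+1}=-\Gamma_t/\sqrt T.\tag{11}$$
Since $\mathbf 1^{\mathsf T}K=0$ and $\mathbf 1^{\mathsf T}H=(m_1,\dots,m_J)$, adding the rows gives (3).

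As $H\succeq I$ and $K\succeq0$, there is an $H$-orthonormal basis $v^1,\dots,v^J$ with $Kv^k=\omega_k^2Hv^k$ and $v^1=\mathbf 1/\sqrt m$. Each $\|v^k\|\le1$, and connectedness gives $\omega_k>0$ for $k\ge2$.

Fix $k\ge2$, drop this index, and put
$$\zeta_t=(X_t+\iota\omega S_t)^{\mathsf T}Hv,\qquad e_t=-\Gamma_t^{\mathsf T}v/\sqrt T.$$
Using $S_{t+1}-X_{t+1}=S_t$ and then (11), we obtain
$$(1-\iota\omega)\zeta_{t+1}=(X_{t+1}+\omega^2S_{t+1}+\iota\omega S_t)^{\mathsf T}Hv=\zeta_t+e_t.$$
Here $\zeta_1=0$, $\|e_t\|\le\sqrt{JG/T}$ and $|1-\iota\omega|=\sqrt{1+\omega^2}>1$. By induction,
$$\|X_t^{\mathsf T}Hv\|\le\|\zeta_t\|\le\frac{\sqrt{JG/T}}{\sqrt{1+\omega^2}-1}.$$
Expanding in the basis gives $\theta_{j,t}-\bar\theta_t=\sum_{k\ge2}v^k_j\,X_t^{\mathsf T}Hv^k$. Hence (4) holds with
$$c_0=\sqrt J\sum_{k\ge2}\Big(\sqrt{1+\omega_k^2}-1\Big)^{-1}.\qquad\blacksquare$$

## Appendix B: Proof of Lemma 2

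Put $d_t=\tilde a_t-a_t$. The quantity inside the expectation is at most
$$r+\Big|\sum_t\langle d_t,w_t\rangle\Big|+R\,\Big\|\sum_td_t\Big\|.$$
Both sums consist of martingale differences, which are orthogonal in $L^2$. Each of the last two terms therefore has second moment at most $4A^2R^2T$, and mean at most $2AR\sqrt T$. $\blacksquare$

## Appendix C: Proof of Lemma 3

Let $W_t=\sum_p\exp(-\sum_{\tau<t}c^p_{j,\tau}/\sqrt T)$. We have $0\le c^p_{j,t}\le JL_u$. The inequalities $e^{-s}\le1-s+s^2/2$ for $s\ge0$ and $\log s\le s-1$ give
$$\log\frac{W_{t+1}}{W_t}\le-\frac{\langle c_{j,t},q_{j,t}\rangle}{\sqrt T}+\frac{J^2L_u^2}{2T}.$$
Sum over $t$, and use $W_1=P$ and $\log W_{T+1}\ge-\sum_t\langle c_{j,t},u\rangle/\sqrt T$. $\blacksquare$

## Appendix D: Proof of Lemma 4

Each loss has the form $(\langle\theta,\mathbf e_k\rangle-y')^2$ with $|y'|\le2$. Temporarily replace the square outside $[-5,5]$ by its tangent lines at $\pm5$. Lemma 1 then applies with $G=100$. Take $T$ large enough that $\delta\le1/2$.

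Suppose that $\langle\bar\theta_{t+1},\mathbf e_k\rangle>5/2$. Then $\langle\theta_{j,t+1},\mathbf e_k\rangle>2$ for all $j$, so $\langle g_t,\mathbf e_k\rangle\ge0$. By (3), also $\langle\bar\theta_t,\mathbf e_k\rangle>5/2$. Repeating this step contradicts $\bar\theta_1=0$. The lower bound $-5/2$ is symmetric.

By (4), all coordinates of the iterates lie in $[-3,3]$. There the modified and original losses have the same gradients. These iterates therefore also solve the strictly convex problems (1) for the quadratic loss. $\blacksquare$
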